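# Error bounds and optimality conditions with and without the cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting the bound $\|x\|_0\le s$ from a cardinality constrained optimization problem (CCOP) leaves an ordinary nonlinear program (NLP). We ask when the local error bound for one of these problems implies the local error bound for the other. From NLP to CCOP, we give a condition on the constraint gradients which is necessary and sufficient for the implication to hold for all constraints with these gradients. With nonnegative variables it yields error bounds that fail on individual subspaces of the sparse set. From CCOP to NLP, the implication can fail for a single quadratic inequality. For polynomial equations we prove that it holds above a sharp threshold which does not depend on the number of variables. At the origin, for $r+1$ equations with a Jacobian of rank $r$, the requirement is that $s$ be at least the sum of the degrees. Finally, under the NLP error bound alone, we show that a local minimizer $x^*$ of CCOP is M-stationary if $s-\|x^*\|_0\ge\delta$ and S-stationary if $s-\|x^*\|_0>\delta$. Here $\delta$ is the rank lost by restricting the active Jacobian to the support of $x^*$. These two thresholds are also sharp.

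**Key Words.** cardinality constraints, error bounds, metric subregularity, strong stationarity, Carathéodory's theorem, polynomial equations.

**2020 Mathematics Subject Classification.** 49J53, 90C26, 90C31, 90C46.

## 1 Introduction

The subject of this paper is the cardinality constrained optimization problem (CCOP)

$$
\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in K,\quad \|x\|_0\le s. \tag{1}
$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are continuously differentiable, $\|x\|_0$ counts the nonzero components of $x$, and $s<n$. The cone $K:=\{x\mid x_i\ge0,\ i\in N\}$ collects the sign constraints, and $N$ may be empty. We keep these constraints apart from $g$ so that their number does not enter our thresholds. We write $S:=\{x\mid\|x\|_0\le s\}$, and we call NLP the problem obtained from (1) by deleting the constraint $x\in S$.

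Optimality conditions for CCOP over symmetric sets were studied by Beck and Hallak [4]. Normal cones and regularity properties of $S$ and of its nonnegative part are given in [3, 17]. For nonlinear constraints, Pan et al. [15], Bucher and Schwartz [5] and Mehlitz [13] proved that local minimizers are strongly (S-) stationary under CCOP-LICQ. This condition requires the active gradients to remain independent when restricted to the support of the point.

Xiao and Ye [18] treated $S$ as a union of subspaces. Building on Gfrerer [8] and Xu and Ye [19], they derived Mordukhovich (M-) stationarity and second order conditions from the error bound for CCOP, which we call CCOP-MSCQ. They also proved this error bound under a tailored relaxed constant positive linear dependence condition, CCOP-RCPLD. More recently, exact penalization under pseudonormality was studied in [14], and second order conditions for $C^{1,1}$ data in [11].

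Every constraint qualification in [18, Definition 4.1] implies CCOP-RCPLD, which contains the ordinary RCPLD as the case where the multiplier of $x\in S$ is zero. By [1, 9], each of them therefore also gives the error bound for NLP, which we call NLP-MSCQ. Thus these conditions always deliver two error bounds together. This suggests a question that does not seem to have been considered: *when does one of the two error bounds imply the other?*

Our answers involve two integers attached to a feasible point $x^*$. Let $Z$ be its support, $A$ the Jacobian of the active constraints among $(g,h)$, and $A_Z$ the submatrix with columns in $Z$. The *slack* and the *rank defect* are

$$
\sigma:=s-\|x^*\|_0,\qquad \delta:=\operatorname{rank}A-\operatorname{rank}A_Z\le m+p. \tag{2}
$$

We prove the following results.

- **(i)** We determine exactly the Jacobians for which NLP-MSCQ always implies CCOP-MSCQ (Theorem 3.1). The error bound in [18] is obtained on each subspace separately. Ours can hold when one of the subspaces has no error bound, and when CCOP-RCPLD, the second order sufficient condition for metric subregularity and directional quasi-normality all fail (Example 3.1).

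- **(ii)** Suppose that $h$ is polynomial and the linearized inequalities can be satisfied strictly. Then CCOP-MSCQ implies NLP-MSCQ once $\sigma$ exceeds a threshold determined by $\delta$ and the degrees (Theorem 3.2). When $N=\emptyset$, the threshold is sharp for every choice of degrees at least two (Example 3.3).

- **(iii)** Under NLP-MSCQ, a local minimizer of CCOP is M-stationary if $\sigma\ge\delta$. It is a KKT point of NLP, and hence S-stationary, if $\sigma>\delta$ (Theorem 4.1). No tailored constraint qualification is needed. By comparison, CCOP-LICQ forces $\delta=0$ and excludes active sign constraints. For equality and sign constraints, the two thresholds are sharp for each individual Jacobian, apart from stated degenerate cases (Theorem 4.2).

The proofs draw on three classical ideas. The first is the pivot in Carathéodory's theorem. For affine constraints, the KKT statement in (iii) follows directly from that theorem, and an analogous use of rank reduction in semidefinite programming appears in [6]. The second is a Lyusternik–Graves iteration, close to the analysis of alternating projections in [12]. The third is the fact that a complex variety defined by equations of small total degree contains a line through each of its points; see [7, Chapter 2].

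Section 2 fixes the notation and develops the support reduction technique. Section 3 compares the two error bounds. Section 4 derives the optimality conditions and shows that their thresholds cannot be lowered.

## 2 Notation and preliminary results

The norm $\|\cdot\|$ is Euclidean, $d_\Omega$ is the distance to $\Omega$, and $\operatorname{supp}x:=\{i\mid x_i\ne0\}$. For $P\subseteq\{1,\dots,n\}$ we put $\mathbb R_P:=\operatorname{span}\{e_i\mid i\in P\}$, and $\mathbb C_P$ is the corresponding complex subspace.

Throughout, $x^*$ is feasible for (1). Our arguments are local, so we discard inactive inequalities and assume that $g(x^*)=0$ and $N\cap Z=\emptyset$. In particular $K-x^*=K$. We put $k:=|Z|$, $r:=\operatorname{rank}A$ and

$$
\rho(x):=\sum_{i=1}^m\max\{g_i(x),0\}+\sum_{i=1}^p|h_i(x)|,\qquad X:=\{x\in K\mid\rho(x)=0\},\qquad \mathcal F:=X\cap S.
$$

The linearized cones without and with the sign constraints are

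$$
L_0:=\{d\mid\nabla g(x^*)d\le0,\ \nabla h(x^*)d=0\},\qquad L:=L_0\cap K.
$$

### 2.1 Error bounds and spanning branches

**Definition 2.1.** Let $\Omega$ be a closed set containing $x^*$. The *error bound holds on $\Omega$* if there is $\alpha>0$ such that

$$
d_{X\cap\Omega}(x)\le\alpha\rho(x)\qquad\text{for all }x\in K\cap\Omega\text{ near }x^*.
$$

The cases $\Omega=\mathbb R^n$ and $\Omega=S$ are called NLP-MSCQ and CCOP-MSCQ.

If $\Omega$ is a union of coordinate subspaces, then $d_{K\cap\Omega}\le d_K+2d_\Omega$, because projection onto $K$ does not enlarge supports. Since $\rho$ is locally Lipschitz, Definition 2.1 is then equivalent to the usual metric subregularity constraint qualification, as in [18], with the sign constraints listed among the inequalities.

A *branch* is an index set $I\supseteq Z$ with $|I|=s$. Near $x^*$, the set $S$ is the union of the subspaces $\mathbb R_I$ over all branches. An index set $P$ is *spanning* if $\operatorname{rank}A_P=r$, that is, if $A(\mathbb R_P)=A(\mathbb R^n)$. We define

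$$
\Sigma:=\bigcup_{I\text{ a spanning branch}}\mathbb R_I,\qquad \nu(P):=\dim(\ker A\cap\mathbb R_P)=|P|-\operatorname{rank}A_P.
$$

By (2),

$$
s-r=\nu(Z)+\sigma-\delta. \tag{3}
$$

**Lemma 2.1.**

(a) For every $\varepsilon>0$ we have $\rho(x')\le\rho(x)+\varepsilon\|x'-x\|$ whenever $x,x'$ are sufficiently near $x^*$ and $x'-x\in L_0$.

(b) If $I$ is a branch with $L\cap\mathbb R_I=\{0\}$, there is $c>0$ such that $\|x-x^*\|\le c\,(d_{\mathbb R_I}(x)+\rho(x))$ for all $x\in K$ near $x^*$.

(c) A set $P\supseteq Z$ is contained in a spanning branch if and only if $\nu(P)\le s-r$. In particular, a spanning branch exists if and only if $\sigma\ge\delta$.

*Proof.* Part (a) follows from $(g,h)(x')=(g,h)(x)+A(x'-x)+o(\|x'-x\|)$ as $x,x'\to x^*$.

If (b) fails, there are $x^l\to x^*$ in $K\setminus\{x^*\}$ with $d_{\mathbb R_I}(x^l)+\rho(x^l)=o(\|x^l-x^*\|)$. Any cluster point of $(x^l-x^*)/\|x^l-x^*\|$ is then a unit vector in $L\cap\mathbb R_I$.

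For (c), necessity holds because $\nu$ is monotone and equals $s-r$ on spanning branches. Conversely, adding $r-\operatorname{rank}A_P$ suitable indices to $P$ gives a spanning set of size $r+\nu(P)\le s$. It can be enlarged to size $s$. ∎

### 2.2 Reduction of the support

We say that $v$ *conforms to $w$ outside $Q$* if, for each $i\notin Q$, either $v_i=0$ or $v_iw_i>0$. The following form of Carathéodory's theorem will be used three times.

**Lemma 2.2.** Let $B$ be a matrix with $n$ columns, $Q$ an index set and $a,w\in\mathbb R^n$. Suppose that $\langle a,v\rangle\ge0$ for every $v\in\ker B$ conforming to $w$ outside $Q$. Then there is $w'$, conforming to $w$ outside $Q$, such that

$$
Bw'=Bw,\qquad\langle a,w'\rangle\le\langle a,w\rangle,\qquad\ker B\cap\mathbb R_{Q\cup\operatorname{supp}w'}=\ker B\cap\mathbb R_Q.
$$

*Proof.* Among the conforming vectors with the first two properties, choose $w'$ with the fewest nonzero components outside $Q$. Suppose that some $v\in\ker B\cap\mathbb R_{Q\cup\operatorname{supp}w'}$ is not in $\mathbb R_Q$.

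After a change of sign we may assume that $\langle a,v\rangle\le0$ and that $v_iw_i'<0$ for some $i\notin Q$. This is clear if $\langle a,v\rangle=0$. If $\langle a,v\rangle<0$, it holds because $v$ cannot conform to $w$. Increase $t$ from zero until a nonzero component of $w'+tv$ outside $Q$ first vanishes. The resulting vector contradicts the choice of $w'$. ∎

We also apply this operation to points of $K$. Let $x\in K$, $j\in\operatorname{supp}x$ and

$$
v\in L_0\cap\mathbb R_{\operatorname{supp}x},\qquad v_j=-\operatorname{sign}x_j. \tag{4}
$$

Let $t\in(0,|x_j|]$ be the first value at which a nonzero component of $x+tv$ vanishes. The *pivot* $x':=x+tv$ satisfies

$$
x'\in K,\qquad\|x'\|_0<\|x\|_0,\qquad x'-x\in L_0,\qquad\|x'-x\|\le\|v\|\,|x_j|. \tag{5}
$$

The component that vanishes need not be the $j$th. The iteration in the next lemma may therefore pass from one branch to another.

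**Lemma 2.3.** Let NLP-MSCQ hold and let $\Omega$ be a closed set containing $x^*$. Suppose there is $c>0$ such that every $x\in K\setminus\Omega$ near $x^*$ admits $x'\in K$ with

$$
\|x'\|_0<\|x\|_0,\qquad\|x'-x\|\le c\,(d_\Omega(x)+\rho(x)),\qquad x'-x\in L_0\ \text{ or }\ x'=x^*. \tag{6}
$$

Then the error bound holds on $\Omega$.

*Proof.* Let $\kappa$ be the constant in NLP-MSCQ and $\ell$ a Lipschitz constant of $\varphi:=d_\Omega+\rho$ near $x^*$. Put $C:=nc(1+\ell c)^n$.

Start from $x\in X$ near $x^*$, so that $\varphi(x)=d_\Omega(x)$, and apply (6) repeatedly. Each step lowers the support size and multiplies $\varphi$ by at most $1+\ell c$. After at most $n$ steps, of total length at most $Cd_\Omega(x)$, we reach a point $y\in K\cap\Omega$.

By Lemma 2.1(a) with $\varepsilon=1/(2\kappa C)$, and since $\rho(x^*)=0$, we have $\rho(y)\le d_\Omega(x)/(2\kappa)$. Hence there is $x^+\in X$ with $\|x^+-y\|\le d_\Omega(x)/2$. It follows that

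$$
d_\Omega(x^+)\le\tfrac12d_\Omega(x),\qquad\|x^+-x\|\le(C+1)d_\Omega(x).
$$

Now repeat the construction from $x^+$. Since $d_\Omega(x)\le\|x-x^*\|$, all points produced stay within $(2C+3)\|x-x^*\|$ of $x^*$. Thus every step is valid if $x$ is close enough to $x^*$. The iterates converge to a point of $X\cap\Omega$, and

$$
d_{X\cap\Omega}(x)\le2(C+1)d_\Omega(x).
$$

Finally, let $z\in K\cap\Omega$ be near $x^*$ and let $x$ be a nearest point to $z$ in $X$. Then $d_\Omega(x)\le\|x-z\|\le\kappa\rho(z)$, and so $d_{X\cap\Omega}(z)\le(2C+3)\kappa\rho(z)$. ∎

To prove necessity and sharpness, we need systems that satisfy NLP-MSCQ and have a prescribed Jacobian.

**Lemma 2.4.** Let $A$ be any $(m+p)\times n$ matrix. Let $\theta:\mathbb R^n\to K$ be continuously differentiable with $\theta(x^*)=0$ and $\nabla\theta(x^*)=0$. Then NLP-MSCQ holds at $x^*$ for

$$
(g,h)(x):=A\bigl(x-x^*-\theta(x)\bigr). \tag{7}
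$$

*Proof.* Let $x\in K$ be near $x^*$. The linear system $y\in K$, $y-x^*-\theta(x)\in L_0$ has the solution $y=x^*+\theta(x)$, and its residual at $y=x$ is $\rho(x)$. By Hoffman's bound [10], it has a solution $x^+$ with $\|x^+-x\|\le H\rho(x)$, where $H$ depends only on $A$ and $K$.

With a constant $c$ depending only on $A$, we obtain

$$
\rho(x^+)\le c\|\theta(x^+)-\theta(x)\|\le\tfrac12\rho(x),
$$

because $\nabla\theta$ is small near $x^*$. Iterating gives a point of $X$ within $2H\rho(x)$ of $x$. ∎

## 3 Relations between the error bounds for NLP and CCOP

### 3.1 Error bounds for CCOP from NLP

We begin by showing that the union of the spanning branches always inherits the error bound.

**Proposition 3.1.** If NLP-MSCQ holds and $\sigma\ge\delta$, then the error bound holds on $\Sigma$.

*Proof.* Let $x\in K\setminus\Sigma$ be near $x^*$, so that $P:=\operatorname{supp}x\supseteq Z$. Choose a spanning branch $I$ with $d_{\mathbb R_I}(x)=d_\Sigma(x)$. By Lemma 2.1(c), $\nu(P)>s-r=\nu(I)$. Hence some $v\in\ker A\cap\mathbb R_P$ has $v_j\ne0$ for an index $j\in P\setminus I$. After scaling, $v$ satisfies (4).

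The vector $v$ can be chosen to depend only on $I$ and the sign pattern of $x$, so only finitely many vectors occur. Since $|x_j|\le d_\Sigma(x)$, the pivot (5) satisfies (6), and Lemma 2.3 applies. ∎

The remaining branches are governed by the following condition, which involves only first order data.

**Definition 3.1.** The *exchange condition* holds at $x^*$ if every branch $I$ satisfies

$$
L\cap\mathbb R_I=\{0\}\qquad\text{or}\qquad K\subseteq\mathbb R_I-L_0. \tag{8}
$$

**Theorem 3.1.**

(i) If the exchange condition holds, then NLP-MSCQ implies CCOP-MSCQ.

(ii) If it fails, there are polynomial constraints $(g,h)$ of degree at most four, with the same value and Jacobian at $x^*$, for which NLP-MSCQ holds and CCOP-MSCQ fails.

*Proof.* (i) We verify (6) for $\Omega=S$. Let $x\in K\setminus S$ be near $x^*$, and let $I$ index $s$ components of $x$ of largest absolute value. Then $I$ is a branch, $I\subsetneq\operatorname{supp}x$ and $d_{\mathbb R_I}(x)=d_S(x)$.

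If $L\cap\mathbb R_I=\{0\}$, then $x':=x^*$ satisfies (6) by Lemma 2.1(b). Otherwise pick $j\in\operatorname{supp}x\setminus I$. Since $(\operatorname{sign}x_j)e_j\in K$, condition (8) gives

$$
(\operatorname{sign}x_j)e_j=u-v,\qquad u\in\mathbb R_I,\quad v\in L_0.
$$

This $v$ satisfies (4) and can be taken from a finite set. As $|x_j|\le d_S(x)$, the pivot satisfies (6). Lemma 2.3 now gives CCOP-MSCQ.

(ii) There are a branch $I$, a vector $0\ne d\in L\cap\mathbb R_I$ and a vector $w\in K\setminus(\mathbb R_I-L_0)$. Define $u\in\mathbb R_I$ by $u_i=-1$ if $d_i<0$ and $u_i=1$ for all other $i\in I$. Then $u\in K$. Write $\xi:=x-x^*$ and consider (7) with

$$
\theta(x):=\|\xi\|^2u+\|\xi\|^4w.
$$

By Lemma 2.4, NLP-MSCQ holds. If $x\in X\cap\mathbb R_I$, then $\xi-\theta(x)\in L_0$ and so $\|\xi\|^4w\in\mathbb R_I-L_0$. Therefore $X\cap\mathbb R_I=\{x^*\}$.

By the implicit function theorem, the equation $\tau=\|td+\tau u\|^2$ has a solution $\tau=t^2\|d\|^2+o(t^2)$ for small $t>0$. Put $x(t):=x^*+td+\tau u\in K\cap\mathbb R_I$. Then $(g,h)(x(t))=A(td-\tau^2w)$, and hence $\rho(x(t))=O(\tau^2)$.

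For small $t$ we have $|x_i(t)|\ge\tau$ for all $i\in I$. Every point of $S\setminus\mathbb R_I$ has a zero component in $I$, so its distance from $x(t)$ is at least $\tau$. Also $\|x(t)-x^*\|=\sqrt\tau\ge\tau$. Thus $d_{\mathcal F}(x(t))\ge\tau$, and CCOP-MSCQ fails. ∎

**Remark 3.1.** By Farkas' lemma, the second alternative in (8) has the following dual form. Whenever

$$
\zeta=\nabla g(x^*)^T\lambda^g+\nabla h(x^*)^T\lambda^h,\qquad\lambda^g\ge0,
$$

vanishes on $I$, we have $\zeta_i\ge0$ for $i\in N$ and $\zeta_i=0$ for $i\notin N$. This holds for every spanning branch. It also holds if the condition CCOP-NNAMCQ of [18] is satisfied with the sign constraints left out. If $N\neq\emptyset$ and they are included, CCOP-NNAMCQ always fails, because $e_i$ is a limiting normal to $S$ for each $i\in N$.

For $N=\emptyset$, part (i) can also be derived one branch at a time by standard transversality arguments. The next example shows that no such derivation is possible in general.

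**Example 3.1.** Let $n=4$, $s=3$, $K=\mathbb R^4_+$, $x^*=0$ and

$$
h_1(x)=x_1-x_2,\qquad h_2(x)=x_3-x_4+x_1^2.
$$

The direction $(1,1,1,1)$ shows that NLP satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ), which implies NLP-MSCQ [16]. Every branch is spanning, so CCOP-MSCQ holds by Theorem 3.1. On the branch $x_4=0$, however, the origin is the only feasible point, while $\rho(t,t,0,0)=t^2$. This branch has no error bound.

Now list the sign constraints among the inequalities and consider the relation $\nabla h_2(0)-e_3+e_4=0$.

- The vectors $\nabla h_1(x),\nabla h_2(x),e_3,e_4$ are independent when $x_1\ne0$. Hence CCOP-RCPLD fails, and with it every condition in [18, Definition 4.1].
- For $d=(1,1,0,0)$ we have $d^T\nabla^2h_2(0)d=2$. Hence the second order sufficient condition for metric subregularity used in [18] fails in direction $d$.
- The quantities $h_2$, $-x_3$ and $x_4$ are all positive at $(t,t,-t^3,t^3)$ for small $t>0$. Hence quasi-normality and pseudo-normality in direction $d$ [2] fail.

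### 3.2 Error bounds for NLP from CCOP

For inequalities, a large slack does not by itself give the reverse implication.

**Example 3.2.** Let $N=\emptyset$, $x^*=0$ and $g(x)=(x_1+\dots+x_n)^2-s\|x\|^2$. By the Cauchy–Schwarz inequality, $g\le0$ on $S$, so CCOP-MSCQ holds. The closed cone $X$ does not contain $e:=(1,\dots,1)$. Thus $d_X(te)$ is a positive multiple of $t>0$, while $g(te)=n(n-s)t^2$. Hence NLP-MSCQ fails, whatever the value of $s<n$.

We exclude this behaviour by assuming that there is a vector $d$ with

$$
\nabla g(x^*)d<0,\qquad\nabla h(x^*)d=0,\qquad d_i>0\quad(i\in N). \tag{9}
$$

This assumption is void for a system of equations. It does not restrict the rank of $\nabla h$.

Choose $J\subseteq\{1,\dots,p\}$ so that $\{\nabla h_j(x^*)\}_{j\in J}$ is a basis of the span of all $\nabla h_i(x^*)$, and put

$$
M:=\{x\mid h_j(x)=0,\ j\in J\}.
$$

**Lemma 3.1.** If the error bound holds on $\Omega$, then $h(x)=0$ for every $x\in M\cap K\cap\Omega$ near $x^*$ with $g(x)\le0$.

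*Proof.* For $i\notin J$, subtract from $h_i$ a linear combination of the $h_j$, $j\in J$, to obtain $\tilde h_i$ with $\nabla\tilde h_i(x^*)=0$. Then $\tilde h_i=h_i$ on $M$. Let $y$ be a nearest point to $x$ in $X\cap\Omega$. For $x$ close to $x^*$,

$$
\|x-y\|\le\alpha\rho(x)=\alpha\sum_{i\notin J}|\tilde h_i(x)-\tilde h_i(y)|\le\tfrac12\|x-y\|.
$$

Hence $x=y$. ∎

We must therefore decide when a function that vanishes at the sparse points of $M$ vanishes on all of $M$ near $x^*$. For the rest of this section, let each $h_i$ be a polynomial of degree at most $D_i$, where $D_i\ge1$. Put

$$
D_0:=\max_{i\notin J}D_i,\qquad\Delta:=(D_0-1)+\sum_{j\in J}(D_j-1), \tag{10}
$$

with $D_0:=1$ if $J=\{1,\dots,p\}$. The next lemma is a Carathéodory theorem for the manifold $M$.

**Lemma 3.2.** Let $\psi$ be a real polynomial of degree at most $D_0$ that takes nonzero values on $M$ arbitrarily near $x^*$. Then there is a spanning set $I\supseteq Z$ with

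$$
|I|\le k+\delta+\Delta+1
$$

such that $\psi$ takes nonzero values on $M\cap\mathbb R_I$ arbitrarily near $x^*$.

*Proof.* Call a spanning set $I\supseteq Z$ a *witness* if $\psi$ takes nonzero values on $M\cap\mathbb R_I$ arbitrarily near $x^*$. Let $M_{\mathbb C}$ be the set of common complex zeros of the $h_j$, $j\in J$.

For a spanning set $I$, the gradients $\nabla h_j(x^*)$, $j\in J$, remain independent when restricted to $I$. By the holomorphic implicit function theorem, $M_{\mathbb C}\cap\mathbb C_I$ is locally the graph of a convergent power series with real coefficients. Real values of the parameters give $M\cap\mathbb R_I$. A power series that vanishes for all small real arguments is zero. Consequently, $I$ is a witness if and only if $\psi$ takes nonzero values on $M_{\mathbb C}\cap\mathbb C_I$ arbitrarily near $x^*$.

The set $\{1,\dots,n\}$ is a witness. Let $I$ be a smallest witness and suppose that $|I|>k+\delta+\Delta+1$. Choose $z^l\to x^*$ in $M\cap\mathbb R_I$ with $\psi(z^l)\ne0$. Fix $r-|J|$ rows of $A$ which, together with the rows $\nabla h_j(x^*)$, $j\in J$, span the row space of $A$. For each $l$, impose the following conditions on $v\in\mathbb C_I$.

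(a) The polynomials $t\mapsto\psi(z^l+tv)$ and $t\mapsto h_j(z^l+tv)$, $j\in J$, are constant.

(b) The $r-|J|$ chosen rows annihilate $v$.

(c) We have $u^Tv=0$ for every $u$ in a basis of $\ker A\cap\mathbb R_Z$.

In (a), the coefficient of $t^b$ is a homogeneous polynomial of degree $b$ in $v$. So (a) amounts to $D_0+\sum_{j\in J}D_j=\Delta+1+|J|$ homogeneous equations of positive degree. The total number of equations is

$$
(\Delta+1+|J|)+(r-|J|)+\nu(Z)=k+\delta+\Delta+1<|I|.
$$

Fewer than $|I|$ such equations in $|I|$ complex unknowns always have a nonzero solution. Choose a solution $v^l$ of norm one. After passing to a subsequence, $v^l\to v$ with $\|v\|=1$.

The linear coefficients in (a) give $\nabla h_j(z^l)v^l=0$ for $j\in J$. Passing to the limit and using (b), we obtain $Av=0$. If $v\in\mathbb C_Z$, its real and imaginary parts lie in $\ker A\cap\mathbb R_Z$, and (c) forces $v=0$. Hence $v_i\ne0$ for some $i\in I\setminus Z$. The $i$th column of $A_I$ is then a combination of the other columns, so $I\setminus\{i\}$ is spanning and contains $Z$.

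For large $l$ define

$$
y^l:=z^l-\frac{z^l_i}{v^l_i}\,v^l\in\mathbb C_{I\setminus\{i\}}.
$$

Since $z_i^l\to x_i^*=0$ and $v_i^l\to v_i\ne0$, we have $y^l\to x^*$. By (a), $y^l\in M_{\mathbb C}$ and $\psi(y^l)=\psi(z^l)\ne0$. Thus $I\setminus\{i\}$ is a witness, contrary to the minimality of $I$. ∎

**Theorem 3.2.** Let $h$ be polynomial and let (9) hold. Suppose that

$$
\sigma>\delta+\Delta\quad\text{if }N=\emptyset,\qquad\qquad\sigma>2\delta+\Delta\quad\text{if }N\ne\emptyset. \tag{11}
$$

Then CCOP-MSCQ implies NLP-MSCQ.

*Proof.* We claim that $h=0$ on $M$ near $x^*$. Otherwise Lemma 3.2 applies to some $\psi=h_i$, $i\notin J$, and gives a spanning set $I$. We first find $I'\supseteq I$ with $|I'|\le s$, and $d'\in\mathbb R_{I'}$, such that

$$
Ad'=Ad,\qquad d'_j>0\quad(j\in N\cap I'), \tag{12}
$$

where $d$ is the vector in (9).

If $N=\emptyset$, we may take $I'=I$, because $I$ is spanning and $|I|\le s$ by (11).

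If $N\ne\emptyset$, write $d=u+w$, where $u\in\mathbb R_I$ and $w$ vanishes on $I$. Lemma 2.2, with $B=A$, $Q=Z$ and $a=0$, gives $w'$ with $\nu(Z\cup\operatorname{supp}w')=\nu(Z)$. Therefore

$$
|\operatorname{supp}w'\setminus Z|=\operatorname{rank}A_{Z\cup\operatorname{supp}w'}-\operatorname{rank}A_Z\le\delta.
$$

Put $d':=u+w'$ and $I':=I\cup\operatorname{supp}w'$. Then $|I'|\le|I|+\delta\le s$. Since $w'$ conforms to $w$ outside $Z$ and $N\cap Z=\emptyset$, condition (12) holds.

Near $x^*$, the set $M\cap\mathbb R_{I'}$ is an analytic manifold contained in $S$, and $d'$ is tangent to it. Let $U$ be a small connected neighborhood of $x^*$ in this manifold. By (9) and (12), a curve in $U$ leaving $x^*$ with velocity $d'$ enters the relatively open set

$$
\{x\in U\mid g(x)<0,\ x_j>0\ (j\in N\cap I')\}.
$$

Lemma 3.1 with $\Omega=S$ shows that $\psi=0$ on this set. By analyticity $\psi=0$ on $U$, contrary to the choice of $I\subseteq I'$. This proves the claim.

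Near $x^*$, the set $X$ is therefore described by $g(x)\le0$, $x\in K$ and $h_j(x)=0$ for $j\in J$. By (9) this reduced system satisfies MFCQ, so it has a local error bound [16]. On $K$ its residual is at most $\rho$. Hence NLP-MSCQ holds. ∎

For a system of equations at $x^*=0$, condition (11) reads $s\ge D_0+\sum_{j\in J}D_j$. The following example shows that this bound cannot be lowered.

**Example 3.3.** Let $q\ge0$ and $D_0,\dots,D_q\ge2$. Take variables $x_0,y_1,\dots,y_q$ and $q+1$ further disjoint blocks of variables, of sizes $D_1-1,\dots,D_q-1,D_0-1$. The number of variables is $n=D_0+\dots+D_q$. Let $\pi_i$ be the product of the variables in block $i$. For $i\le q$, let $b_i$ be one variable of that block. Put $w_0:=x_0$, $w_i:=y_i-b_i$, and

$$
h_i:=w_i-w_{i-1}\pi_i\quad(i=1,\dots,q),\qquad h_{q+1}:=w_q\pi_{q+1}.
$$

Let $m=0$, $N=\emptyset$, $x^*=0$ and $s=n-1$. Then $J=\{1,\dots,q\}$, $\delta=q$ and $\sigma=\delta+\Delta$.

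On $M$ we have

$$
h_{q+1}=x_0\pi_1\cdots\pi_{q+1},\qquad y_i=b_i\bigl(1+x_0\pi_1\cdots\pi_{i-1}(\pi_i/b_i)\bigr).
$$

The variables other than the $y_i$ are free coordinates on $M$. So $h_{q+1}$ takes nonzero values on $M$ arbitrarily near the origin, and NLP-MSCQ fails by Lemma 3.1.

Near the origin on $M$, however, $y_i=0$ implies $b_i=0$. Thus $h_{q+1}$ vanishes whenever any variable vanishes, and locally $\mathcal F=M\cap S$. Each branch contains $y_i$ or $b_i$ for every $i$. Hence the gradients of $h_1,\dots,h_q$ remain independent on each branch, and CCOP-MSCQ holds.

We do not know whether the additional $\delta$ in (11) is needed when $N\ne\emptyset$.

If all branches are spanning for one value of $s$, the same is true for every larger value. Theorems 3.1 and 3.2 therefore combine as follows.

**Corollary 3.1.** Under the assumptions of Theorem 3.2, suppose that every branch is spanning. Then the error bound on $\{x\mid\|x\|_0\le s'\}$ holds either for all $s'\in\{s,\dots,n\}$ or for none of them.

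## 4 Optimality conditions for CCOP under ordinary constraint qualifications

Consider the multiplier rule

$$
\begin{gathered}
\nabla f(x^*)+\nabla g(x^*)^T\lambda^g+\nabla h(x^*)^T\lambda^h-\mu+\eta=0,\\
\lambda^g\ge0,\qquad\mu\ge0,\qquad\operatorname{supp}\mu\subseteq N.
\end{gathered} \tag{13}
$$

The point $x^*$ is *M-stationary* if (13) holds with $\eta$ vanishing on some branch. It is a *KKT point* of NLP if (13) holds with $\eta=0$. When $\sigma>0$, the latter is the same as S-stationarity; see [18, Definition 4.2]. We write $\mathcal L(x,\lambda):=f(x)+\langle\lambda^g,g(x)\rangle+\langle\lambda^h,h(x)\rangle$.

**Theorem 4.1.** Let $x^*$ be a local minimizer of CCOP at which NLP-MSCQ or CCOP-MSCQ holds.

(i) If $\sigma\ge\delta$, then $x^*$ is M-stationary.

(ii) If $\sigma>\delta$, then $x^*$ is a KKT point of NLP.

(iii) Let $\sigma>\delta$ and let all functions be twice continuously differentiable. For every $d\in L\cap\Sigma$ with $\nabla f(x^*)d\le0$, there is a KKT multiplier of NLP such that
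$$
d^T\nabla_x^2\mathcal L(x^*,\lambda)d\ge0. \tag{14}
$$

*Proof.* All derivatives are evaluated at $x^*$.

(i) We use the following result [18, Theorem 3.1(i) with $d=0$]; see also [8]. Let $\Omega$ be a finite union of coordinate subspaces. If $x^*$ locally minimizes $f$ on $X\cap\Omega$ and the error bound holds on $\Omega$, then (13) holds with $\eta$ orthogonal to one of these subspaces that contains $x^*$.

Under CCOP-MSCQ we apply this with $\Omega=S$. Under NLP-MSCQ, Proposition 3.1 allows us to apply it with $\Omega=\Sigma$.

(ii) Under either hypothesis, $d_{\mathcal F}(x)\le\alpha\rho(x)$ for $x\in K\cap\Sigma$ near $x^*$. Since $f$ is locally Lipschitz, there is $\beta>0$ such that

$$
f(x)+\beta\rho(x)\ge f(x^*)\qquad\text{for all }x\in K\cap\Sigma\text{ near }x^*. \tag{15}
$$

For $d\in L\cap\Sigma$ and $t\downarrow0$, we have $x^*+td\in K\cap\Sigma$ and $\rho(x^*+td)=o(t)$. Hence $\nabla f\,d\ge0$ on $L\cap\Sigma$.

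Now let $d\in L$ be arbitrary, and let $B$ be $A$ with the row $\nabla f$ appended. Apply Lemma 2.2 with $w=d$, $Q=Z$ and $a=0$. We obtain $d'\in L$ with $\nabla f\,d'=\nabla f\,d$. The set $P:=Z\cup\operatorname{supp}d'$ satisfies

$$
\nu(P)\le1+\dim(\ker B\cap\mathbb R_P)=1+\dim(\ker B\cap\mathbb R_Z)\le1+\nu(Z)\le s-r,
$$

where the last step uses (3). By Lemma 2.1(c), $d'\in\Sigma$. Thus $\nabla f\,d\ge0$ for all $d\in L$, and Farkas' lemma gives (13) with $\eta=0$.

(iii) By (ii), $\nabla f\,d=0$. Consider the linear program

$$
\begin{aligned}
\min_w\quad&\nabla f\,w+d^T\nabla^2f\,d\\
\text{s.t.}\quad&\nabla g_i\,w+d^T\nabla^2g_i\,d\le0&&\text{if }\nabla g_i\,d=0,\\
&\nabla h_i\,w+d^T\nabla^2h_i\,d=0&&\text{for }i=1,\dots,p,\\
&w_i\ge0&&\text{if }i\in N,\ d_i=0.
\end{aligned} \tag{16}
$$

Because $\nabla f\,d=0$, every KKT multiplier has $\lambda_i^g=0$ when $\nabla g_i\,d<0$, and $\mu_i=0$ when $d_i>0$. The dual of (16) therefore maximizes $d^T\nabla_x^2\mathcal L\,d$ over the nonempty set of all KKT multipliers. If (16) is infeasible, the dual is unbounded and (14) follows. Otherwise, by linear programming duality, it suffices to show that every feasible $w$ has a nonnegative objective value.

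Put $Q:=Z\cup\operatorname{supp}d$. If $v\in\ker A$ conforms to $w$ outside $Q$, then $v+\tau d\in L$ for large $\tau$, and so $\nabla f\,v\ge0$. Hence Lemma 2.2 applies with $B=A$ and $a=\nabla f$. It gives a feasible point $w'$ of (16), with no larger objective value, such that

$$
\nu(Q\cup\operatorname{supp}w')=\nu(Q)\le s-r.
$$

The last inequality holds because $d\in\Sigma$. By Lemma 2.1(c), the curve $x(t):=x^*+td+\frac12t^2w'$ lies in $\Sigma$. For small $t>0$ it also lies in $K$ and satisfies $\rho(x(t))=o(t^2)$. Substitution in (15) gives $\nabla f\,w'+d^T\nabla^2f\,d\ge0$. ∎

When $\sigma>\delta$, part (ii) strengthens M-stationarity to S-stationarity under every constraint qualification in [18, Definition 4.1]. If, in addition, every branch is spanning, then (iii) covers all critical directions of CCOP. Strict inequality in (14) for all nonzero critical directions is sufficient for strict local optimality by [18, Theorem 4.1]. In this case the necessary and the sufficient condition use the same multipliers and differ only in the strictness of the inequality.

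We next show that neither threshold can be lowered, even for a given Jacobian.

**Theorem 4.2.** Let $m=0$, and fix $x^*$, $K$, $s$ and any $p\times n$ matrix $A$. There is a quadratic map $h$ with $h(x^*)=0$ and $\nabla h(x^*)=A$ which satisfies NLP-MSCQ and has the following properties.

(i) If $\sigma\le\delta$ and $L\not\subseteq\mathbb R_Z$, then for some strongly convex quadratic $f$, the point $x^*$ is a strict local minimizer of CCOP and is not a KKT point of NLP.

(ii) If $\sigma<\delta$ and $\nu(Z)>0$, then for some linear $f$, the point $x^*$ is a strict local minimizer of CCOP and is not M-stationary.

*Proof.* Since $K$ has interior points, we can choose $w\in K$ such that $Aw\notin A(\mathbb R_P)$ for every nonspanning set $P$. Write $\xi:=x-x^*$ and put $h(x):=A(\xi-\|\xi\|^2w)$. By Lemma 2.4, NLP-MSCQ holds.

Let $x\in\mathcal F\setminus\{x^*\}$ be near $x^*$ and let $P:=\operatorname{supp}x\supseteq Z$. Since $A\xi=\|\xi\|^2Aw$, the set $P$ is spanning. By (3),

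$$
\nu(Z)\le\nu(P)=|P|-r\le\nu(Z)+\sigma-\delta.
$$

If $\sigma<\delta$, this is impossible, so $x^*$ is isolated in $\mathcal F$. If $\sigma=\delta$, then $\ker A\cap\mathbb R_P=\ker A\cap\mathbb R_Z$, and so $d_{\mathbb R_Z}(\xi)=O(\|A\xi\|)$. In both cases there is $c>0$ with

$$
d_{\mathbb R_Z}(\xi)\le c\|\xi\|^2\qquad\text{for all }x\in\mathcal F\text{ near }x^*. \tag{17}
$$

For (i), take $d\in L\setminus\mathbb R_Z$ and $a\perp\mathbb R_Z$ with $\langle a,d\rangle<0$. Let $f(x):=\langle a,\xi\rangle+(c\|a\|+1)\|\xi\|^2$. By (17), $x^*$ is a strict local minimizer. It is not a KKT point, since $\nabla f(x^*)d<0$.

For (ii), take $0\ne v\in\ker A\cap\mathbb R_Z$ and $f(x):=\langle v,x\rangle$. The isolated point $x^*$ is a strict local minimizer. If it were M-stationary, then $\mu$ and $\eta$ in (13) would vanish on $Z$. Taking the inner product of (13) with $v$ would give $\|v\|^2=0$. ∎

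If $A$ has full row rank and $N=\emptyset$, these examples even satisfy the ordinary LICQ.

**Remark 4.1.** In Theorem 4.1, NLP-MSCQ cannot be replaced by Abadie's constraint qualification for NLP, however large the slack is. Let $N=\emptyset$, $x^*=0$ and $g(x)=\|x\|^{2n+2}-(x_1\cdots x_n)^2$. Every direction without zero components is tangent to $X$, so the tangent cone is $\mathbb R^n=L$. We have $\delta=0$ and $\mathcal F=\{0\}$. For $f(x)=x_1+\dots+x_n$ and $1\le s<n$, the origin is not M-stationary.

We end with an application to convex data. Let $v(s)$ denote the optimal value of (1), so that $v(n)$ is the optimal value of NLP.

**Corollary 4.1.** Let $f$ and the $g_i$ be convex and let $h$ be affine. Suppose that NLP-MSCQ holds at every point of $X$, as it does when $g$ is affine.

(i) Every local minimizer of CCOP with fewer than $s-m-p$ nonzero components is a global minimizer of NLP.

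(ii) If $s+m+p+1\le n$, the value $v(s)$ is attained, and $v(s+m+p+1)=v(s)$, then $v(s)=v(n)$.

*Proof.* In (i) we have $\sigma>m+p\ge\delta$. By Theorem 4.1(ii) the point is a KKT point of the convex problem NLP, and hence a global minimizer.

Part (ii) is trivial if $s+m+p+1=n$. Otherwise, a minimizer for the bound $s$ is also a minimizer for the bound $s+m+p+1$, and (i) applies with this larger bound. ∎
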